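# Limiting Misinformation Without Observing It: Blind Seeding Against an Equally Contagious Rumor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much a limiting campaign must know about a rumor. We use the campaign-oblivious independent cascade model of Budak, Agrawal and El Abbadi, where both campaigns have the same known edge probabilities and the truth wins ties. We give a near-linear time algorithm that picks $K$ seeds from the $n$-node network alone. For every source set and every delay $r$, these seeds save in expectation as many nodes, up to $\varepsilon n$, as the best $k$ seeds of a better informed planner. A budget of $O(k/\varepsilon)$ suffices against a planner who knows the sources and the delay. A budget of $O(kr^2\log n/\varepsilon^2)$ suffices against one with complete data on the cascade so far. A budget of $O(k(1+D)\log n/\varepsilon^2)$ suffices against one who knows every future coin flip, where $D$ is at most the expected duration of the unopposed rumor. For small constant $\varepsilon$, the last bound is tight on a family of networks with $D=O(\log n)$.

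We also study guarantees that do not depend on $n$, when each node's state is missing independently with probability $\mu$. As $\varepsilon\to0$, the worst-case ratio $K/k$ needed to match complete data lies between $\Omega(\varepsilon^{-\rho})$ and $\varepsilon^{-\rho-1-o(1)}$, where $\rho=1+\mu(r-1)$. Finally, we show that the guarantees fail if the two campaigns may have arbitrary different probabilities.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** social networks, misinformation, competing campaigns, missing data, stable lotteries

## 1. INTRODUCTION

A false report can cross a social network long before anyone has mapped its spread. In 2013, a bogus tweet about explosions at the White House moved financial markets within minutes. One defense is to recruit a few users, called *seeds*, who spread the correct information. Budak, Agrawal and El Abbadi [7] formalized the choice of seeds as the *eventual influence limitation* problem (EIL).

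The approximation guarantees for EIL assume that we know where the rumor started and how long ago. Since this is rarely the case, the same authors asked whether inoculation can work with incomplete data, and how quickly it deteriorates as data goes missing. They proposed to reconstruct the cascade heuristically and then optimize. In their experiments little was lost even with 90% of the states missing, and degree centrality, which ignores the rumor, was often competitive. They gave no guarantee for either method, and left open an accurate and scalable way to identify the newly activated nodes.

In this work we answer the question for all networks, when the truth is as contagious as the rumor. The cascade need not be reconstructed, or even observed. One seed set, computed before any rumor exists, comes within $\varepsilon n$ saved nodes of each of the following planners with budget $k$.

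| The planner knows | Sufficient blind budget | Theorem |
|---|---|---|
| the sources and the delay $r$ | $O(k/\varepsilon)$ | 4.1 |
| the whole cascade up to step $r$ | $O(kr^2\log n/\varepsilon^2)$ | 4.2 |
| all past and future coin flips | $O(k(1+D)\log n/\varepsilon^2)$ | 4.3 |

Thus, for constant $\varepsilon$ and rumors that run their course in $O(\log n)$ steps, all possible information is worth at most a factor $O(\log^2 n)$ in the budget. We show that this factor can be necessary. We also determine, to within one unit in the exponent, the price of missing data when the budget may not depend on $n$. That exponent grows as the missing fraction times the delay.

Our error is additive, so the results concern rumors that threaten a sizable part of the network. Without data no multiplicative guarantee is possible, since the rumor may start in any of many disjoint components. The missing-data experiments of [7] used a truth that is always accepted. We prove that their robustness has no worst-case counterpart in that model.

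Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithm and its guarantees, and Section 5 shows their limits. Section 6 treats partial observations. Section 7 concludes.

## 2. RELATED WORK

Kempe et al. [17] introduced the live-edge analysis of independent cascades, and Bharathi et al. [5] extended it to competing campaigns. Influence limitation was studied in [7] and, for linear thresholds, by He et al. [14]. Tong et al. [22] and Simpson et al. [21] obtained fast $(1-1/e-\varepsilon)$-approximations by adapting reverse sampling [6]. The latter also corrected the shortest-path criterion of [7] for campaigns with different probabilities. These algorithms take the sources as input. Game-theoretic formulations [15, 23] let an adversary choose the sources and seek the best strategy against it. We instead compare with a planner who knows more than we do, and we are not aware of an earlier guarantee of this kind for EIL on general networks.

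For a single campaign, information has been traded against extra seeds or queries when the network is unknown [1, 12], and the value of feedback is measured by adaptivity gaps [10]. Sadeh et al. [20] bounded the variance of a cascade linearly in its duration, and showed tightness with critical binary trees. We use the same trees in Section 5.1.

Our seed sets are *stable lotteries* in the sense of Cheng et al. [8], who proved that these exist for ranked preferences and computed them by multiplicative weights. Jiang et al. [16] gave a deterministic version, and [11] relates such committees to Voronoi games in the plane. Our algorithm combines this notion with reverse sampling and Clarkson's weight doubling [9]. Theorem 4.1 is a direct consequence of stability.

Stability says nothing about a rival whose seeds depend on the coin flips, and this is the main difficulty. We overcome it with the hybrid argument of O'Donnell, Saks, Schramm and Servedio [19], applied to an exponential mechanism [18]. The use of that mechanism to control a maximum follows Bassily et al. [3]. Related concentration bounds for decision forests [2, 4] depend on the number of queries per tree, which is unbounded here. The counting in Claim 7 adapts the usual branching for length-bounded cuts [13].

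## 3. DIFFUSION OF COMPETING CAMPAIGNS

A network is a directed graph $G=(N,E)$ with $n\ge2$ nodes and a probability $p_e$ on each edge.

### 3.1 Diffusion Models

In the *Campaign-Oblivious Independent Cascade Model* (COICM) [7], the rumor $C$ activates a source set $A$ at step $0$. The limiting campaign $L$ activates its seeds at step $r\ge1$, except those that $C$ took before step $r$. A newly active node tries each outgoing edge $e$ once, in the next step, and succeeds with probability $p_e$. Active nodes never change sides. A node that both campaigns reach in the same step joins $L$, and this rule also applies to seeds. The *Multi-Campaign* model (MCICM) has separate probabilities $p_{C,e}$ and $p_{L,e}$. We use COICM everywhere except in Section 5.2.

Flip all coins in advance, and let $X\subseteq E$ be the set of *live* edges. Write $d=d_X$ for directed distance in $X$, taking minima over sets. A node is *saved* by a seed set $S$ if it would join $C$ without $L$ but does not join $C$ when $S$ is seeded. The following criterion is from [7].

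**CLAIM 1.** *The set $S$ saves $w$ if and only if*
$$r+d(S,w)\le d(A,w)<\infty. \tag{1}$$

PROOF. Campaign $C$ cannot reach a node $v$ before step $d(A,v)$, and $L$ cannot reach it before step $r+d(S,v)$. If $r+d(S,w)\le d(A,w)$, the same inequality holds at every node of a shortest path from $S$ to $w$. By induction along the path, $L$ takes each of these nodes. If $d(A,w)<r+d(S,w)$, the same argument along a shortest path from $A$ shows that $C$ takes $w$. □

One may prefer the convention that a seed is lost when $C$ reaches it exactly at step $r$. The guarantees of Section 4 then hold for blind seeds launched one step earlier.

### 3.2 Problem Definition

Let $\pi(S)$ be the number of saved nodes. Put
$$\Lambda=\{v:d(A,v)<r\},\qquad \Xi=\{v:d(A,v)=r\}.$$
The *history* $\mathcal H$ consists of the states of all edges whose tail is in $\Lambda$. It determines $\Lambda$, $\Xi$ and all activation times up to step $r$. Given $\mathcal H$, the other edges are independent with their original probabilities.

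We compare with three optima, each over seed sets $U$ of size $k$:
$$\mathrm{OPT}^{\rm src}_k=\max_U\mathbb E\,\pi(U),\quad \mathrm{OPT}^{\rm data}_k=\mathbb E\max_U\mathbb E[\pi(U)\mid\mathcal H],\quad \mathrm{OPT}^{\rm all}_k=\mathbb E\max_U\pi(U).$$
The first is the EIL optimum, and the second is the optimum with complete data. The third belongs to a clairvoyant planner. It bounds every adaptive policy that places $k$ seeds at step $r$ or later. The average activation time of the unopposed rumor is
$$D=\frac1n\,\mathbb E\sum_{w:\,d(A,w)<\infty}d(A,w),$$
which is at most its expected duration.

In the *partial observation* model, each node independently reports whether it belongs to $\Lambda$ with probability $1-\mu$, and is otherwise *hidden*. A *blind* rule has $\mu=1$ and knows neither $A$ nor $r$.

Throughout, $w$ denotes a uniformly random node, independent of everything else. We write
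$$B_X=\{y: r+d(y,w)<d(A,w)\}.$$
We will repeatedly use the following consequence of the triangle inequality:

(2) *A live path to $w$ of length at most $d(A,w)-r$ contains no node of $\Lambda$.*

## 4. BLIND INFLUENCE LIMITATION

By Claim 1, each node ranks the possible seeds by distance, and this ranking does not involve the rumor. We therefore look for a set that no single node beats often. A random set $S$, independent of $X$, is *$\delta$-stable* if
$$\Pr[\,d(v,w)<d(S,w)\,]\le\delta\quad\text{for every }v\in N.$$
We assume $k\le K<n$, since otherwise our bounds are trivial or every node can be seeded.

### 4.1 Selecting the Seeds

```
1: {Given the network, its probabilities, and a budget K}
2: Set y(v) = 1 for all v, T = ⌈3K ln n⌉; pick t* uniformly in 1..T
3: for t = 1 to T do
4:    Let x_t be the distribution proportional to y
5:    if t = t* then let S consist of K independent samples from x_t
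6:    Draw a uniform node w and a fresh live graph
7:    Draw τ_t, the minimum of K uniform numbers in [0,1]
8:    List the nodes that reach w in backward breadth-first order
9:    Let R_t be the longest prefix of the list with x_t(R_t) < τ_t
10:   Double y(v) for every v in R_t
11: Output S
```
**Figure 1: Blind seed selection. Coins are flipped, and the list is generated, only as needed.**

**CLAIM 2.** *The output of Figure 1 is $(2/K)$-stable. With unit-cost arithmetic, the expected running time is $O((n+|E|)\log n)$.*

PROOF. Let $c_v$ count the rounds with $v\in R_t$. Round $t$ multiplies the total weight by at most $1+\tau_t$, so $2^{c_v}\le n\exp(\sum_t\tau_t)$. Since $\mathbb E\tau_t=1/(K+1)$,
$$\frac{\mathbb E c_v}{T}\le\frac1{\ln2}\left(\frac{\ln n}{T}+\frac1{K+1}\right)\le\frac2K.$$

Fix $x_t$, the node $w$ and the live graph. Suppose $v$ is on the list, and the prefix ending at $v$ has weight $s$. Then $v\in R_t$ with probability $(1-s)^K$. This is also the probability that $K$ samples from $x_t$ miss that prefix, which they must do if $d(v,w)<d(S,w)$. Averaging over $t$ gives $\Pr[d(v,w)<d(S,w)]\le\mathbb Ec_v/T\le 2/K$.

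Round $t$ scans only edges that enter $R_t$. As $\mathbb Ec_v=O(\log n)$ for every $v$ and $T=O(n\log n)$, the time bound follows. □

For the rest of this section, $S$ is the output of Figure 1 and $\delta=2/K$. All three theorems hold for every $A$, $r$ and $k$, with the same $S$.

**THEOREM 4.1.** $\;\mathbb E\pi(S)\ge\mathrm{OPT}^{\rm src}_k-2kn/K$.

PROOF. If $U$ saves $w$ and $S$ does not, then $d(U,w)<d(S,w)$ by Claim 1. So for any set $U$, even one that depends on $X$,
$$\mathbb E\pi(U)-\mathbb E\pi(S)\le n\Pr[d(U,w)<d(S,w)].\tag{3}$$
For a fixed $U$ of size $k$, the probability is at most $k\delta$. □

### 4.2 Rivals Who See the Coins

We first show that a rival gains little from seeing $X$, provided the choice of seeds is insensitive to single edges. Let $\|\cdot\|$ denote total variation distance.

**CLAIM 3.** *For each $X\subseteq E$, let $\gamma_X$ be a distribution on sets of size $k$. Put $\mathrm{Inf}_e=\mathbb E[\mathbf 1_{e\in X}\|\gamma_X-\gamma_{X-e}\|]$. If $U$ is drawn from $\gamma_X$ with fresh randomness, then*
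$$\Pr[d(U,w)<d(S,w)]\le\delta\Big(k+2\sum_e\mathrm{Inf}_e\Big).$$

PROOF. Let $R=\{v:d(v,w)<d(S,w)\}$. We must bound the probability that $U$ meets $R$.

The set $R$ is found by a backward breadth-first search from $w$ that stops at the first level which is empty or contains a node of $S$. This search queries exactly the edges whose head is in $R$. By stability, each edge is queried with probability at most $\delta$.

Let $e_1,e_2,\dots$ be the queries, and let $X'$ be an independent live graph. Let $X_t$ agree with $X'$ on $e_1,\dots,e_t$ and with $X$ elsewhere. Thus $X_0=X$. Call the last of these graphs $X^*$.

Condition on $S$, $w$ and the first $t-1$ answers. These determine whether there is a $t$-th query, and if so its edge $e$. Under this conditioning $X_{t-1}$ has the original product law, and $X_t$ arises from it by flipping the coin of $e$ again. The conditional expectation of $\|\gamma_{X_{t-1}}-\gamma_{X_t}\|$ is therefore
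$$2p_e(1-p_e)\,\mathbb E\|\gamma_{X+e}-\gamma_{X-e}\|\le2\,\mathrm{Inf}_e.$$
Summing over $t$ gives $\mathbb E\|\gamma_X-\gamma_{X^*}\|\le2\delta\sum_e\mathrm{Inf}_e$.

Given $S$, $w$ and all the answers, $X^*$ still has the original law. Hence $X^*$ is independent of $R$, and a set drawn from $\gamma_{X^*}$ meets $R$ with probability at most $k\delta$. Adding the two bounds proves the claim. □

An optimal rival may be very sensitive to single edges. We replace it by a nearly optimal one that is not.

**CLAIM 4.** *Let $\mathcal F$ be any function of $X$. Let $f_X(U)$ be defined for all $X\subseteq E$ and $|U|=k$, and equal $\mathbb E[\pi(U)/n\mid\mathcal F]$ almost surely. Suppose nonnegative numbers $a_e(X)$ and $b_e(X,U)$ satisfy*
$$-b_e(X,U)\le f_{X-e}(U)-f_X(U)\le a_e(X)\qquad(e\in X).$$
*Put $\Gamma=\mathbb E\big[\sum_{e\in X}a_e(X)+\max_U\sum_{e\in X}b_e(X,U)\big]$. Then*
$$\mathbb E\max_Uf_X(U)\le\frac{\mathbb E\pi(S)}n+k\delta+\sqrt{8\delta\,\Gamma k\ln n}.$$

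PROOF. For $\lambda>0$, let $\gamma_X(U)$ be proportional to $\exp(\lambda f_X(U))$. The mean of $\lambda f_X$ under $\gamma_X$ equals the logarithm of the normalizing sum minus the entropy of $\gamma_X$. That entropy is at most $k\ln n$. Since $\gamma_X$ depends only on $\mathcal F$, a set $U$ drawn from it satisfies
$$\mathbb E\pi(U)/n\ge\mathbb E\max_{U'} f_X(U')-k\ln n/\lambda.$$

Deleting $e$ multiplies the normalizing sum by at most $e^{\lambda a_e}$. Hence
$$\gamma_{X-e}(U)\ge\gamma_X(U)\big(1-\lambda a_e-\lambda b_e(X,U)\big),$$
and so
$$\|\gamma_X-\gamma_{X-e}\|\le\lambda\Big(a_e+\sum_U\gamma_X(U)\,b_e(X,U)\Big).$$
Summing over live edges gives $\sum_e\mathrm{Inf}_e\le\lambda\Gamma$. By (3) and Claim 3, the total loss is at most $k\delta+2\delta\lambda\Gamma+k\ln n/\lambda$. Optimize over $\lambda$. □

### 4.3 Matching Complete Data

The history may involve most of the network. The next claim will show that little of it matters to any one node.

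**CLAIM 5.** *For each $0\le j<r$,*
$$\sum_{e=(x,y)\in E}p_e\Pr[d(A,x)=j,\ y\in B_X]\le1.$$

PROOF. Suppose $d(A,x)=j$ and $y\in B_X$. In $X+e$, the distance from $A$ to $w$ is at most $j+1+d(y,w)<d(A,w)$. So the following event $\mathcal E_e$ occurs: in $X+e$ the set $A$ reaches $w$, and every shortest path has $e$ as its $(j+1)$-st edge.

This event does not depend on the state of $e$, so $p_e\Pr[\mathcal E_e]=\Pr[e\in X,\ \mathcal E_e]$. The latter events are disjoint for different $e$. □

**THEOREM 4.2.**
$$\mathbb E\pi(S)\ge\mathrm{OPT}^{\rm data}_k-\frac{2kn}K-4n\sqrt{\frac{r(r+1)\,k\ln n}{K}}.$$

PROOF. Let $X'$ be an independent live graph. Let $d'$ be distance in $X'$ after the nodes of $\Lambda$ are removed, where $\Lambda$ and $\Xi$ are computed from $X$. For $w\notin\Lambda$, put $\ell=d'(\Xi,w)$ and
$$B=\{y\notin\Lambda:d'(y,w)<\ell\},\qquad Z=\{u\notin\Lambda:d'(u,w)\le\ell<\infty\}.$$
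For $w\in\Lambda$, put $B=Z=\emptyset$.

If we used $X$ in place of $X'$, then by (1) and (2) the set $B$ would be $B_X$, and $Z$ would be the set of nodes that save $w$. Both constructions use only $\Lambda$, $\Xi$ and edges with tail outside $\Lambda$. They therefore have the same law given $\mathcal H$. So we may apply Claim 4 with
$$\mathcal F=\mathcal H,\qquad f_X(U)=\Pr_{X',w}[U\cap Z\ne\emptyset].$$
Take $a_e=b_e$ to be the probability, over $X'$ and $w$, that deleting $e$ from $X$ changes $Z$.

Fix $X$, $X'$ and $w$. We count the edges whose deletion changes $Z$. If $w\in\Lambda$, each of them lies on a fixed shortest path from $A$ to $w$, so there are fewer than $r$.

Otherwise, let $J$ be the set of nodes of $\Lambda$ with an edge of $X'$ into $B$. If $\ell<\infty$, also pick $x^*\in\Xi$ with $d'(x^*,w)=\ell$. Fix shortest paths in $X$ from $A$ to each node of $J$ and to $x^*$. Delete an edge that lies on none of these paths.

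Distances from $A$ can only grow, so $\Lambda$ and $\Lambda\cup\Xi$ can only shrink. Moreover, $J$ stays in $\Lambda$ and $x^*$ stays in $\Xi$. Hence the backward search from $w$ in $X'$ that avoids $\Lambda$ has the same levels up to $\ell$ as before. The levels below $\ell$ still miss $\Xi$, and level $\ell$, if finite, still contains $x^*$. Thus $Z$ is unchanged. The count is therefore at most $r+\sum_{x\in J}d(A,x)$.

Given $X$, the edges of $X'$ with tail in $\Lambda$ are independent of $B$. Also, $(\mathcal H,B)$ has the law of $(\mathcal H,B_X)$. By Claim 5, for each $j<r$, the expected number of nodes of $J$ at distance $j$ from $A$ is at most one. The expected count is thus at most $r+\sum_{j<r}j=r(r+1)/2$. Hence $\Gamma\le r(r+1)$, and Claim 4 finishes the proof. □

### 4.4 Matching a Clairvoyant Planner

**THEOREM 4.3.**
$$\mathbb E\pi(S)\ge\mathrm{OPT}^{\rm all}_k-\frac{2kn}K-4n\sqrt{\frac{3Dk\ln n}{K}}.$$

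PROOF. Apply Claim 4 with $\mathcal F=X$ and $f_X(U)=\pi(U)/n$. For each node $v$ reachable from $A$, fix a shortest path from $A$ to $v$. If $U$ saves $v$, also fix a shortest path from $U$ to $v$. By (1), the second path is shorter than the first.

Deleting an edge outside the first path leaves $d(A,v)$ unchanged, so it cannot make $v$ saved. Deleting an edge outside both paths cannot make a saved $v$ unsaved. Nodes that $A$ does not reach are never saved.

So let $a_e$ be the fraction of nodes whose first path contains $e$. Let $b_e(X,U)$ be the fraction of nodes for which either path contains $e$. Summing path lengths gives $\Gamma\le D+2D$. □

These proofs use only stability, so a single fixed set also works. Jiang et al. [16, Theorem 1] show that, for voters with monotone preferences over committees, some committee of size at most $K$ has the following property: each single candidate is strictly preferred to it by less than a $32/K$ fraction of the voters. Take the pairs $(X,w)$ as voters, approximating their probabilities by rationals. This yields a deterministic $(32/K)$-stable set. It satisfies all three theorems with $K/16$ in place of $K$ in the error terms, even if the sources are chosen after it is published.

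## 5. LIMITS OF BLIND SEEDING

In the constructions below, edges have probability 1 unless we say otherwise. A *follower* of a node $v$ has one incoming edge, from $v$, and no outgoing edges.

### 5.1 Tightness of the Clairvoyant Bound

**THEOREM 5.1.** *Let $h\ge3$, $1\le s\le2^h$ and $1\le k\le2^{sh}$ be integers. There is a network with one source, $r=1$, $D=\Theta(h)$ and $\ln n=\Theta(sh)$, on which*
$$\mathrm{OPT}^{\rm data}_K\le\mathrm{OPT}^{\rm all}_k-n/4\quad\text{for all }K\le ksh^2/10.$$
*In particular, $\Omega(kD\log n)$ seeds are needed.*

PROOF. Let $M=sh^2$, $g=\lceil\log_2 9s\rceil$ and $\Delta=g+h-3$. Consider a complete binary out-tree of depth $\Delta$ with edge probabilities $1/2$. Each of its nodes reaches one leaf in expectation.

We first bound the chance that the root reaches $M$ leaves. There is an absolute constant $c>0$ such that
$$\Pr[\mathrm{Bin}(2t^2,\tfrac12)\ge(t+1)^2]\ge c\quad\text{for all }t\ge3.$$
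Indeed, each of these probabilities is positive, and they have a positive limit by the central limit theorem. With probability at least $2^{-36s}$, the top $g$ levels are entirely live, giving $s$ disjoint groups of nine reached nodes. Independently, each group grows to at least $h^2$ nodes in $h-3$ further levels with probability at least $c^{h-3}$. So the root reaches $M$ leaves with probability at least $e^{-c'sh}$, for an absolute constant $c'>0$.

A *block* has $\lceil e^{c'sh}\rceil$ such trees and $M$ hubs. Each leaf has an edge of probability $1/M$ to each hub of its block. The network has $k$ blocks and a source, which has a private path of length $\Delta+2$ to every hub. Give each hub $P$ followers, where $P$ is the least integer for which followers make up at least 99% of the nodes. Then $\ln n=\Theta(sh)$ and $D=\Theta(h)$.

In each block, the clairvoyant planner seeds a root that reaches the most leaves. With probability at least $1-1/e$, it reaches at least $M$ of them. It then reaches each hub with probability at least $1-1/e$, at step $\Delta+2$, and wins the tie. So $\mathrm{OPT}^{\rm all}_k\ge0.99(1-1/e)^2n>0.39n$.

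The history is deterministic, and any fixed seed saves at most $P$ followers in expectation. So $\mathrm{OPT}^{\rm data}_K\le KP+0.01n\le0.11n$. □

### 5.2 Campaigns of Unequal Strength

Suppose $p_{L,e}\ge p_{C,e}$ on every edge of an MCICM instance. Each edge is tried by at most one campaign, so we may couple the coins so that every edge live for $C$ is live for $L$. The proof of Claim 1 then shows that every node satisfying (1) in the live graph of $C$ is saved. Our guarantees thus persist against optima computed in COICM with the probabilities $p_{C,e}$. They do not persist against the optimum of the MCICM instance itself.

**THEOREM 5.2.** *Consider MCICM with $r=1$ and either $p_L\equiv1$ or $p_L\equiv0$. There are arbitrarily large networks with the following property. For every rule that picks $K\ge1$ seeds from partial observations, there is a source set on which the rule saves $(\mu-O(K/\sqrt n))\,n$ fewer nodes in expectation than the best single seed.*

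PROOF. Take $g$ gateways and $g$ hubs, with an edge from every gateway to every hub. Give each hub $g$ followers. Choose one *special* gateway uniformly at random.

For $p_L\equiv1$, set $p_C=0$ on the edges leaving gateways, and add a node with a private path of length 2 to each hub. The sources are this node and all gateways except the special one. For $p_L\equiv0$, give each gateway a private parent, and let the parent of the special gateway be the only source.

In both cases $n=g^2+O(g)$. Seeding the special gateway saves all followers, and any other seed saves at most $g+2$ nodes.

The special gateway is identified by the report of one node, namely itself or its parent. When that node is hidden, the special gateway is uniform among $1+\mathrm{Bin}(g-1,\mu)$ possibilities. So the rule seeds it with probability at most
$$1-\mu+\mu\,\mathbb E\frac{K}{1+\mathrm{Bin}(g-1,\mu)}\le1-\mu+\frac Kg.$$
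The theorem follows by averaging over the special gateway. □

## 6. EIL WITH PARTIAL OBSERVATIONS

We return to COICM and ask for guarantees that do not depend on the size of the network. Here the amount of missing data matters, through the exponent
$$\rho=1+\mu(r-1).$$

### 6.1 Limitation Without Prediction

Let $\Lambda_{\rm given}$ be the set of nodes that report being in $\Lambda$. Delete all edges leaving $\Lambda_{\rm given}$, run Figure 1 on this *pruned network*, and call the output $S$. The rule makes no attempt to infer the hidden states, the sources, $\Xi$ or $r$.

Let $U$ be an optimal set of $k$ seeds given $\mathcal H$. Let $\mathcal B$ be the event that $U$ saves $w$ and $S$ does not. Let $F$ be the set of edges of $G$ from $\Lambda$ to $B_X$. Adding any one of them to $X$ would decrease $d(A,w)$, so none is live. Put
$$W=\prod_{e\in F\text{ with hidden tail}}\frac1{1-p_e}.$$

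**CLAIM 6.** $\;\mathbb E[\mathbf 1_{\mathcal B}/W]\le2k/K$.

PROOF. Form a graph $\tilde X$ as follows. It agrees with $X$ on edges with tail outside $\Lambda$, has no edges leaving $\Lambda_{\rm given}$, and uses fresh coins on the edges leaving hidden nodes of $\Lambda$. Given $\mathcal H$ and the observations, $U$ is fixed, and $\tilde X$ is a live graph of the pruned network, independent of $S$. By Claim 2,
$$\Pr[d_{\tilde X}(U,w)<d_{\tilde X}(S,w)]\le2k/K.$$

Given everything except the fresh coins, no fresh live edge enters $B_X$ with probability $1/W$. Suppose that this happens and that $\mathcal B$ occurs. It suffices to show $d_{\tilde X}(U,w)<d_{\tilde X}(S,w)$.

Let $\ell=d(A,w)-r$. By (1) and (2), $d_{\tilde X}(U,w)\le\ell$. A path in $\tilde X$ from $S$ to $w$ of length at most $\ell$ would have to use a fresh edge, because $S$ does not save $w$. The head $y$ of its last fresh edge would have $d(y,w)<\ell$, that is, $y\in B_X$. This is excluded. □

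**CLAIM 7.** *For $0<\theta<1/\rho$, we have $\mathbb EW^\theta\le1/(1-\theta\rho)$.*

PROOF. Write $o_e=p_e/(1-p_e)$, and let $t(F')$ be the number of distinct tails in an edge set $F'$. Since $\theta\le1$, we have $(1+o_e)^\theta\le1+\theta o_e$. Expanding the product and averaging over which nodes are hidden gives
$$\mathbb EW^\theta\le\mathbb E\sum_{F'\subseteq F}\theta^{|F'|}\mu^{t(F')}\prod_{e\in F'}o_e.$$

The probability of $X$ times $\prod_{e\in F'}o_e$ is the probability of $X^+=X\cup F'$. Call $F'\subseteq X^+$ *admissible* if, for $X=X^+\setminus F'$, all its edges go from $\Lambda$ to $B_X$. It is enough to show, for fixed $X^+$ and $w$, that the weights $\theta^{|F'|}\mu^{t(F')}$ of the admissible sets of size $j$ sum to at most $(\theta\rho)^j$.

We list an admissible set as $e_1,\dots,e_j$. Given $e_1,\dots,e_{i-1}$, let $\Pi$ be the lexicographically first shortest path from $A$ to $w$ in $X^+\setminus\{e_1,\dots,e_{i-1}\}$. This graph contains $X$ and at least one edge of $F'$. So $\Pi$ exists, is shorter than $d_X(A,w)$, and uses an edge of $F'$. Let $e_i=(x,y)$ be the last such edge on $\Pi$.

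The part of $\Pi$ before $x$ has length at most $d_X(A,x)<r$. Hence $e_i$ is among the first $r$ edges of $\Pi$. The part from $y$ onward lies in $X$ and has length $d_X(y,w)$. By (2) it avoids $\Lambda$, so it contains no tail of $e_1,\dots,e_{i-1}$. Therefore, if $x$ is one of those tails, it is the last one on $\Pi$.

The path $\Pi$ is determined by $X^+$, $w$ and $e_1,\dots,e_{i-1}$. So there are at most $r$ choices for $e_i$, and at most one of them repeats a tail. That choice multiplies the weight by $\theta$, and every other choice multiplies it by $\theta\mu$. These factors sum to at most $\theta(1+\mu(r-1))=\theta\rho$. Induction on $i$ completes the proof. □

**THEOREM 6.1.** *Let $0<\varepsilon<1$ and $\eta>0$. For every network and source set, we have $\mathbb E\pi(S)\ge\mathrm{OPT}^{\rm data}_k-\varepsilon n$ whenever*
$$K\ge2k\,(1+1/\eta)^{(1+\eta)\rho}\,\varepsilon^{-1-(1+\eta)\rho}.$$

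PROOF. The loss is at most $n\Pr[\mathcal B]$. Take $1/\theta=(1+\eta)\rho$. Hölder's inequality and Claims 6 and 7 give
$$\Pr[\mathcal B]^{1+1/\theta}\le\mathbb E[\mathbf 1_{\mathcal B}/W]\,(\mathbb EW^\theta)^{1/\theta}\le\frac{2k}K(1+1/\eta)^{1/\theta}\le\varepsilon^{1+1/\theta}.\qquad\square$$

### 6.2 The Price of Missing Data

No method of prediction can improve this exponent by more than one.

**THEOREM 6.2.** *Fix $r\ge1$, $\mu\in[0,1]$, $0<\varepsilon<1/3$ and $k\ge1$. There is a network with one source on which every rule that picks $K\le k(3\varepsilon)^{-\rho}/8$ seeds from partial observations saves fewer than $\mathrm{OPT}^{\rm data}_k-\varepsilon n$ nodes in expectation. This holds even if the rule knows the source and the delay.*

PROOF. Put $\alpha=3\varepsilon$. Let $q>0$ be small and $h=\lceil q^{-r}\ln(1/\alpha)\rceil$. Denote the source by $n_a$.

*Gadgets.* A *stage* is a path $n_a=v_0\to v_1\to\dots\to v_r$ whose edges have probability $q$. A gadget of height 0 is a *leaf*, together with a private path of length $r+1$ from $n_a$ to it. Its output is the leaf.

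A gadget of height $j$ consists of a stage and $r$ gadgets of height $j-1$. The output of the $i$-th subgadget has a path of length $i\ell_j$ to $v_i$, and the output of the whole gadget is $v_r$. Every output is always activated eventually. We choose $\ell_j$ larger than $r$ plus the latest step at which an output of height $j-1$ can be activated.

Let $I$ be the index of the last non-live edge of a stage, with $I=0$ if all are live. For $1\le i\le r$, put $\nu_i=\Pr[I=i]=(1-q)q^{r-i}$. Suppose no seed lies inside the gadget. If $I=0$, its output joins $C$. Otherwise, by the choice of $\ell_j$, it joins the same campaign as the output of subgadget $I$.

Following the indices $I$ downward from a gadget of height $h$, we either meet $I=0$ or arrive at a *deciding leaf*. The top output is saved exactly when a deciding leaf exists and joins $L$. A leaf $x$ is deciding with probability $\nu(x)$, the product of the $\nu_i$ along its route. These probabilities sum to $(1-q^r)^h$, which tends to $\alpha$ as $q\to0$.

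*The network.* The history reveals the number $\phi$ of initial live edges in each stage. Call a leaf *plausible* if, at every stage on its route, the index $i$ taken satisfies $\phi<i$. A deciding leaf is plausible. The expected $\nu$-weight of the plausible leaves in a gadget is $\beta^h$, where
$$\beta=\sum_i\nu_i(1-q^i)=1-q^r-r(1-q)q^r.$$
So $\beta^h\to\alpha^{1+r}$ as $q\to0$.

Take $k$ blocks, each with $M$ gadgets of height $h$. For every set $Q$ of leaves in one block with $\nu(Q)\le2M\beta^h$, add a *selector* node with an edge to each leaf of $Q$. A seeded selector wins those leaves at step $r+1$. Give each top output $P$ followers. We choose $q$ small, then $M$ large, then $P$ so large that almost all nodes are followers. Terms $o(1)$ refer to these limits.

*Complete data.* By the law of large numbers, the plausible leaves of a block have a selector with probability $1-o(1)$. Seeding these selectors shows that $\mathrm{OPT}^{\rm data}_k\ge(\alpha-o(1))n$.

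*Partial data.* Let $Y$ denote the observations. The only nodes whose membership in $\Lambda$ is random are the stage nodes $v_i$ with $1\le i<r$, and $v_i\in\Lambda$ exactly when $\phi\ge i$. Hence the stages remain independent given $Y$.

For one stage, let $z_i=\Pr[I=i\mid Y]/\nu_i$, so that $\mathbb Ez_i=1$. The last edge is independent of $Y$, so $z_r=1$. For $i<r$, we bound the variance of $z_i$ by conditioning on more information, which can only increase it.

- If $v_i$ is observed, reveal $\phi$. The ratio is $1$ for $\phi<i-1$, is $1/(1-q)$ for $\phi=i-1$, and is $0$ for $\phi\ge i$. Its variance is $q^i/(1-q)$.
- If $v_i$ is hidden, reveal $\phi$ with the values $i-1$ and $i$ merged. The ratio is $1$ below the merged value, $1/(1-q^2)$ on it, and $0$ above it. Its variance is $q^{i+1}/(1-q^2)$.

It follows that
$$\chi:=\sum_i\nu_i\,\mathbb Ez_i^2\le1-q^r+(r-1)(1-\mu+q)q^r.$$
Therefore
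$$(\beta\chi)^h\le\alpha^{1+r}\,\alpha^{1-(1-\mu)(r-1)}+o(1)=\alpha^{2+\rho}+o(1).$$

Given $Y$, a leaf $x$ is deciding with probability $\nu(x)z(x)$, where $z(x)$ is the product of the $z_i$ along its route. By independence, the sum of $\nu(x)\,\mathbb Ez(x)^2$ over the leaves of one gadget is $\chi^h$.

Seeds other than selectors affect the followers of at most $K$ gadgets, which is an $o(1)$ fraction. The seeded selectors cover a set $Q$ of leaves with $\nu(Q)\le2KM\beta^h$. By the Cauchy–Schwarz inequality, the expected fraction of gadgets whose deciding leaf lies in $Q$ is
$$\frac1{kM}\,\mathbb E\sum_{x\in Q}\nu(x)z(x)\le\frac{\sqrt{2KM\beta^h\cdot kM\chi^h}}{kM}\le\alpha\sqrt{\frac{2K\alpha^\rho}{k}}+o(1)\le\frac\alpha2+o(1).$$
The loss is thus at least $(\alpha/2-o(1))n$, which exceeds $\varepsilon n$. □

With $\mu=1$ and $\varepsilon=1/6$, this theorem requires $K>2^rk/8$. Hence the dependence on $n$ in Theorem 4.2 cannot be removed while keeping a polynomial dependence on $r$. Conversely, Theorem 4.2 shows that any network exhibiting this lower bound has size doubly exponential in $r$.

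## 7. CONCLUSION

We studied what information is worth in influence limitation when the truth is as contagious as the rumor. Seeds chosen from the network alone match a planner with complete data, and even a clairvoyant one, up to a small additive error. The extra budget is a factor logarithmic in the size of the network and polynomial in the delay or the duration. If the factor must be independent of the network, its exponent lies between $\rho$ and $\rho+1$, where $\rho=1+\mu(r-1)$. The upper bound needs no reconstruction of the cascade.

Several questions remain. We do not know whether the factor $r^2$ in Theorem 4.2, or the factor $\varepsilon^{-2}$ in the budgets of Theorems 4.2 and 4.3, is necessary. A gap of one remains between the exponents in Section 6. Finally, Theorem 5.2 shows that any explanation of the robustness observed in [7] for an always-accepted truth must use properties of the particular networks and rumors tested.

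## 8. REFERENCES

[1] M. Akbarpour, S. Malladi, and A. Saberi. Diffusion, seeding, and the value of network information. In *EC*, 2018.

[2] Y. Alekseev, M. Göös, K. Myasnikov, A. Riazanov, and D. Sokolov. Sampling permutations with cell probes is hard. arXiv:2512.02724, 2025.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[4] C. Beck, R. Impagliazzo, and S. Lovett. Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. In *FOCS*, 2012.

[5] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In *WINE*, 2007.

[6] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[7] C. Budak, D. Agrawal, and A. El Abbadi. Limiting the spread of misinformation in social networks. In *WWW*, 2011.

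[8] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. In *EC*, 2019.

[9] K. L. Clarkson. Algorithms for polytope covering and approximation. In *WADS*, 1993.

[10] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

[11] G. de Azevedo and U. Hennebelle. Condorcet-winning sets and peer selection in planar metric elections. arXiv:2608.27653, 2026.

[12] D. Eckles, H. Esfandiari, E. Mossel, and M. A. Rahimian. Seeding with costly network information. arXiv:1905.04325, 2019.

[13] P. A. Golovach and D. M. Thilikos. Paths of bounded length and their cuts: Parameterized complexity and algorithms. *Discrete Optimization*, 8(1), 2011.

[14] X. He, G. Song, W. Chen, and Q. Jiang. Influence blocking maximization in social networks under the competitive linear threshold model. In *SDM*, 2012.

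[15] F. Jia, K. Zhou, C. Kamhoua, and Y. Vorobeychik. Blocking adversarial influence in social networks. arXiv:2011.01346, 2020.

[16] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020. arXiv:1910.14008.

[17] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[18] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[19] R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

[20] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

[21] M. Simpson, V. Srinivasan, and A. Thomo. Reverse prevention sampling for misinformation mitigation in social networks. In *ICDT*, 2020.

[22] G. Tong et al. An efficient randomized algorithm for rumor blocking in online social networks. arXiv:1701.02368, 2017.

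[23] J. Tsai, T. H. Nguyen, and M. Tambe. Security games for controlling contagion. In *AAAI*, 2012.
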